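# OPTIMAL IDENTIFICATION OF CLUSTERS OF UNKNOWN SHAPE IN A SPARSE HIGH-DIMENSIONAL BACKGROUND USING MINIMUM SPANNING TREES

Claude

*Autonomous unpublished manuscript*

Prim's algorithm turns a data set into a string in which clusters appear as valleys. Olman, Xu and Xu used these valleys to search for protein-binding sites. We determine when a valley is significant against a known Poisson background, and whether another method could do better. When each step of the algorithm is measured by the volume it sweeps, the background becomes a Poisson process on a line, for any symmetric distance. This gives a finite-sample significance test.

Now plant $m$ points, connected by links of length at most $r$ but otherwise arbitrary, among $n$ expected background points. Suppose a ball of radius $r$ holds $c$ background points on average, with $c$ fixed in $(0,1)$. The test succeeds once $m$ exceeds $(1-c)\log n/(c-1-\log c)$ by any fixed factor. In homogeneous spaces where a random walk rarely returns near its start, we prove that no method succeeds below this threshold. These spaces include uniformly random $k$-mers with $r$ proportional to $k$. There the test attains the limiting minimax error throughout the critical window. The same threshold holds for the overlapping $k$-mers of a uniformly random DNA sequence, when the sites are well separated and their consensus is random.

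## 1 Introduction

The binding sites of a transcription factor are a few similar words hidden among many unrelated ones. Olman, Xu and Xu [1] treated their discovery as a *cluster identification problem*, in which dense groups of unspecified shape must be extracted from a uniform background. They showed that every cluster is a substring of the order in which Prim's algorithm builds the minimum spanning tree (MST), and appears as a valley in the plot of edge lengths. They closed with the problem of judging a valley by its depth and width. They also argued that the MST retains what is essential for clustering. That is true combinatorially, but it leaves open whether some other method could detect weaker clusters.

Significance measures for MST clusters appear in [2–5]. They rest on simulation or on approximate models of the dependent edge lengths. On the question of optimality, sharp detection constants are known for blob-like shapes [6] and for paths in a regular tree [7]. On lattices, tests based on connected components are suboptimal for cubes and near-optimal for paths [8]. In a subcritical random graph of fixed mean degree $c$, the largest component detects a planted community optimally up to a constant [9]. The work closest to ours is that of Massoulié, Stephan and Towsley [10]. They plant trees of *known* shape in such a graph, and find the threshold $\log n/\log(1/c)$ for a path. We know of no earlier sharp threshold for the class of all connected shapes in a point process or sparse random graph.

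Here we replace the length of each Prim edge by the background volume searched in finding it. Write
$$a=1-c,\qquad I=c-1-\log c,\qquad m^*=\frac{a\log n}{I}.$$
Our main results are the following.

1. For any known Poisson background and any symmetric distance, the swept volumes have an exact, universal law (Theorem 1). The resulting *valley test* needs no knowledge of the size, scale or shape of the cluster.
2. If all balls of radius $r$ hold at most $c$ expected background points, with $c<1$ fixed, the test detects every $r$-connected set of $(1+\varepsilon)m^*$ points (Theorem 2).
3. In homogeneous spaces with few returns (Definition 4), the test is minimax optimal. For fixed $c\in(0,1)$ and $m=m^*+z\sqrt{c\log n/I}$, its error and the best possible error both tend to $\Phi(-z)$, where $\Phi$ is the normal distribution function (Theorem 4 and its Corollary). The valley is also asymptotically the shortest list that can be guaranteed to hold nearly all planted points (Theorem 5).
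4. The threshold $m^*$ persists for the overlapping windows of a uniformly random DNA sequence, for separated sites with a random consensus (Theorem 7).

Chaining through background points is usually counted as a weakness of single linkage. In this problem it is a source of evidence. A planted set that is spread out collects background points and forms a wide valley, while a compact one sweeps little volume. The valley test uses both effects. Against the hardest planted sets, which we construct from a critical branching process, there is nothing further to use.

## 2 Swept Volume *versus* Background Noise

Let $\Omega$ be a standard Borel space with a probability measure $\mu$ and a symmetric measurable distance $\rho\ge0$. The triangle inequality is not needed. For finite $S$, let $S^r$ be the set of locations within distance $r$ of $S$.

The data set is $D=B+F$. The background $B$ is a Poisson process of known intensity $n\mu$, with $n\ge1$, and $F$ is a fixed finite set of planted points. Coinciding points are kept as separate points. We use the Mecke formula and the Harris inequality for Poisson processes as given in [11].

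**Definition 1:** The *$r$-graph* of a point set joins pairs at distance at most $r$. The set is *$r$-connected* if this graph is connected. The components of the $r$-graph of $D$ are its *$r$-clusters*. □

When all distances are distinct, the $r$-clusters, taken over all $r$, are the clusters of [1].

To break ties, give each data point an independent uniform label in $[0,1]$. Let $\nu$ be the product of $n\mu$ and Lebesgue measure on $\Omega\times[0,1]$. At step $j$, with $S$ already selected, give each location $(y,u)$ the *key* $(\rho(y,S),u)$, where $\rho(y,\emptyset)=\infty$. Keys are ordered lexicographically. Prim's algorithm selects the remaining data point $d_j$ of least key.

**Definition 2:** Step $j$ *sweeps* every location whose key is at most that of $d_j$. Let $t_j$ be the $\nu$-measure of the union of the regions swept in steps $1,\dots,j$. A substring $d_i\dots d_j$ with $i<j$ has *width* $w=j-i$ and *volume* $v=t_j-t_i$. It is *significant* at level $\alpha\in(0,1)$ if
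$$G_w(v):=P(\mathrm{Poisson}(v)\ge w)\le\frac{\alpha}{n\,w(w+1)}.\tag{1}$$
□

The next result applies the principle of sequentially chosen statistically equivalent blocks, due to Tukey [12] and Fraser [13], to Prim's algorithm.

**Theorem 1:** For every $F$, the numbers $t_j$ at which background points are selected form a rate-one Poisson process on $[0,n]$. The expected number of significant substrings containing no planted point is at most $\alpha$.

**Proof:** Condition on the labels of $F$. Suppose that, given the first $j-1$ steps, the remaining background is Poisson with intensity $\nu$ on the unswept region. This holds for $j=1$.

Traverse that region in increasing order of key, measuring progress by $\nu$. Because of the labels, the key has no atoms, so progress maps the remaining background to a rate-one Poisson process on $[0,n-t_{j-1}]$. The step ends at the first background point or the first planted point, and the position of the latter is determined by the past. The outcome depends only on the region traversed. Hence the background beyond it is again Poisson, which continues the induction.

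After the last data point, let one more step traverse the rest of the space. Background points have then arrived at constant rate one throughout $[0,n]$.

A substring of width $w$ with no planted point consists of $w+1$ consecutive arrivals. The function $G_w$ is the distribution function of a sum of $w$ unit exponentials. By the Mecke formula, the expected number of these substrings satisfying (1) is at most $\alpha/(w(w+1))$. Summing over $w$ gives $\alpha$. □

**Lemma 1:** Every $r$-cluster $C$ is a substring, and its volume is at most $n\mu(C^r)$.

**Proof:** The first assertion is Theorem 3 of [1]; we include the argument to cover ties. Suppose inductively that the set $S$ selected before the first point of $C$ is a union of $r$-clusters. That point is farther than $r$ from $S$, so its step sweeps all of $S^r\times[0,1]$. Until $C$ is exhausted, some remaining point of $C$ lies within $r$ of the selected set, and no other remaining point does. The next steps therefore select $C$, and the new locations they sweep lie in $C^r\times[0,1]$. □

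**Procedure SignificantClusters**$(D,\alpha)$

> Run Prim's algorithm on $D$, recording $t_1,t_2,\dots$;
> **FOR** each substring that is an $r$-cluster for some $r$ **DO**
> &emsp;**IF** its width and volume satisfy (1) **THEN** output it.

The *valley test* declares that a cluster is present if the procedure outputs anything. By Theorem 1, its false alarm probability is at most $\alpha$.

To describe its power, let $W$ be the total progeny of a branching process with $m$ ancestors and Poisson$(c)$ offspring, where $0<c<1$. Then $EW=m/a$ and $\operatorname{Var}W=mc/a^3$. Put
$$\Lambda=I\,(W-1).$$

**Theorem 2:** Suppose $n\mu(\{x\}^r)\le c<1$ for all $x$. Let $F$ contain an $r$-connected set $T$ of $m\ge2$ points, and let $C$ be the $r$-cluster containing $T$. For every $\eta\in(0,1)$, the cluster $C$ is significant with probability at least
$$P\Big(\Lambda-3\log W\ge\log\frac{en}{a\alpha\eta}\Big)-\eta .$$
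This remains true if $v$ in (1) is replaced by $V=n\mu(C^r)$.

**Proof:** By Lemma 1 it suffices to treat $V$. Explore $C$ starting from $T$, revealing the background in the ball around one discovered point at a time. As in Theorem 1, the number of background points found in revealed volume $t$ is a rate-one Poisson process $N(t)$. Continue it independently after the exploration ends. With $w=|C|-1$, we have
$$w\ge m-1+N(V),\qquad V\le c(w+1).$$
We may take $W=\min\{j\ge1:m+N(cj)\le j\}$. Then $\tau=cW$ is a stopping time, $m+N(\tau)=W$, and $EN(\tau)=mc/a$.

Put $\lambda=\log(1/c)$ and $\kappa=e^\lambda-1$, so that $\kappa c=a$ and $\lambda-a=I$. Chernoff's bound gives $G_w(V)\le e^{-Z}$, where $Z=\lambda w-\kappa V$. Let
$$H=\sup_{t\le\tau}\big[\lambda(N(\tau)-N(t))-\kappa(\tau-t)\big]\ge0 .$$
We always have $Z\ge Iw-a$. If $w<W-1$, then $V<\tau$, and
$$Z\ge\lambda(m-1+N(V))-\kappa V\ge\lambda(W-1)-\kappa\tau-H=\Lambda-a-H.$$
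So, with $w'=\max(w,W-1)$,
$$Z\ge Iw'-1-H.\tag{2}$$

If $H>x>0$, there are an arrival time $t\le\tau$ and a time $u\ge t$ with
$$\lambda(1+N(u)-N(t))-\kappa(u-t)>x.$$
The process $e^{\lambda N(u)-\kappa u}$ is a martingale. Applying the maximal inequality from each arrival time gives
$$P(H>x)\le EN(\tau)\,e^{\lambda-x}=(m/a)e^{-x}.$$
Thus $H\le\log(m/(a\eta))$ except with probability $\eta$.

Suppose this bound and the event in the theorem both hold. Since $W\ge m$,
$$\Lambda-2\log W\ge\log(n/\alpha)+1+H .$$
Also $\Lambda\ge2$, so $Iy-2\log(y+1)$ is increasing for $y\ge W-1$. Now (2) gives $Z\ge\log(n/\alpha)+2\log(w'+1)$, which implies (1). □

## 3 Valleys *versus* All Other Methods

**Definition 3:** The *risk* of a test is its false alarm probability when $F=\emptyset$, plus the supremum of its miss probability over $r$-connected sets $F=T$ of $m\ge2$ points. We write $R_{\rm MST}$ for the risk of the valley test with $\alpha=1/\log n$. We write $R^*$ for the infimum of the risk over all tests, which may know $m$ and $r$ and use unlimited computation. □

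**Definition 4:** The space is *homogeneous with load $c$* if $n\mu(\{x\}^r)=c>0$ for every $x$. A *step* from $x$ is a draw from $\mu$ conditioned on $\{x\}^r$. For the walk $Y_0,Y_1,\dots$ that starts from $\mu$ and takes such steps, the *return probability* is
$$\Delta=\sup_{j\ge2}P(\rho(Y_0,Y_j)\le r).$$
□

We first construct a planted set that is hard to detect. Suppose the load is $c<1$, and put
$$q=1-e^{-I}=1-ce^{a}.$$
Define an offspring law by
$$P(\xi=0)=\frac{qe^{-a}}{a},\qquad P(\xi=i)=\frac{e^{-a}a^{i-1}}{i!}\quad(i\ge1).$$
These probabilities sum to one, and $\xi$ has mean $1$ and variance $a$. Let $\pi_m$ be $a$ times the probability that the corresponding Galton–Watson tree has $m$ vertices. The Otter–Dwass formula (see [14]) gives
$$\pi_m=\frac am\,P(\xi_1+\dots+\xi_m=m-1).$$
For $a\in[\varepsilon,1]$, the third moment of $\xi$ is bounded above, and $P(\xi=0)$ and $P(\xi=1)$ are bounded below. The local limit theorem therefore applies uniformly, and
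$$1/\pi_m=O(m^{3/2}).\tag{3}$$

Condition the tree to have $m$ vertices. Place its root according to $\mu$, and place each child one step from its parent. This is our random planted set $T$.

Next give every vertex Poisson$(c)$ further children, each placed one step away, and treat the new vertices in the same way. The resulting *family tree* $\mathcal G$ has $W$ vertices. Let $s$ count the pairs in $\mathcal G$ that lie within distance $r$ but are not parent and child. The walk is reversible with respect to $\mu$, so two vertices at tree distance $j$ are distributed as $(Y_0,Y_j)$. Hence
$$P(s>0\mid W)\le W^2\Delta.\tag{4}$$

**Theorem 3:** In a homogeneous space with load $c<1$, for every $\eta>0$,
$$R^*\ge P\left(\binom{W-1+s}{s}\frac{We^{\Lambda}}{n\pi_m}\le\eta\right)-2\sqrt\eta .$$

**Proof:** We bound the risk of testing $B$ against $B+T$, where $T$ is the random set just constructed.

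*The likelihood ratio.* Let $\operatorname{lf}(\sigma)$ be the number of childless vertices of a rooted tree $\sigma$. The conditioned tree equals a given ordered tree $\sigma$, with offspring numbers $d_v$, with probability
$$\frac{q^{\operatorname{lf}(\sigma)}e^{-am}}{\pi_m\prod_v d_v!}.$$
Each step has density $n/c$ on its ball, and a rooted tree has $\prod_v d_v!$ orderings. By the Mecke formula, the density of $B+T$ with respect to $B$ is
$$L(D)=\frac{c\,e^{Im}}{n\pi_m}\sum_\sigma q^{\operatorname{lf}(\sigma)},\tag{5}$$
where $\sigma$ ranges over the rooted $m$-vertex subtrees of the $r$-graph of $D$. The function $L$ increases when points are added, and it is additive over $r$-clusters. The Neyman–Pearson lemma gives $R^*\ge E\min(L(B),1)$.

*The planted cluster.* Let $C$ be the $r$-cluster containing $T$ in $B+T$. Process the vertices of $\mathcal G$ in turn, beginning with $T$. Discard each added child that falls in the ball of a retained vertex processed before its parent, along with its descendants. This reveals a Poisson background ball by ball, so the retained vertices have the law of $C$. Thus we may assume $C\subseteq\mathcal G$, with equality when $s=0$.

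Consider any rooted tree with $W$ vertices, and mark its vertices independently with probability $q$. Let $\sigma$ be an $m$-vertex subtree containing the root. The marked vertices and their ancestors form exactly $\sigma$ with probability $q^{\operatorname{lf}(\sigma)}(1-q)^{W-m}$. These events are disjoint, so
$$\sum_\sigma q^{\operatorname{lf}(\sigma)}\le(1-q)^{m-W}=e^{I(W-m)}.$$
The $r$-graph of $\mathcal G$ has $W-1+s$ edges, hence at most $\binom{W-1+s}{s}$ spanning trees. Each of its subtrees lies in one of them. Summing over spanning trees and roots, and using $ce^I=e^{-a}\le1$, we obtain
$$L(C)\le\binom{W-1+s}{s}\frac{We^\Lambda}{n\pi_m}.\tag{6}$$

*The lower tail.* We follow the idea of Janson's inequality [15]. Let $p=P(L(C)\le\eta)$ and $\phi(u)=Ee^{-uL(B)}$. We have $L(B+T)\le L(B)+L(C)$. For fixed $T$, both terms on the right increase with $B$. By (5) and the Harris inequality,
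$$-\phi'(u)=Ee^{-uL(B+T)}\ge\phi(u)\,Ee^{-uL(C)}\ge\phi(u)(p-u\eta).$$
So $\log\phi(u)\le-pu+\eta u^2/2$, and $P(L(B)\le p-y)\le e^{-y^2/(2\eta)}$ for $y>0$. Integrating over $y$ gives $E\min(L(B),1)\ge p-2\sqrt\eta$. Together with (6), this proves the theorem. □

Theorems 2 and 3 involve the same random variable $\Lambda$. This leads to our main result. From now on $\varepsilon>0$ is fixed, $n\to\infty$, and the space and the parameters may depend on $n$.

**Theorem 4:** Suppose the space is homogeneous with load $c\le1-\varepsilon$, and $\Delta\log^2n\to0$. Then, uniformly in $m\ge2$,
$$P(\Lambda\le\log n-6\log\log n)-o(1)\le R^*\le R_{\rm MST}\le P(\Lambda\le\log n+6\log\log n)+o(1).$$
The last inequality needs only $n\mu(\{x\}^r)\le c\le1-\varepsilon$ for all $x$.

**Proof:** Since $I$ is bounded below, $m\le W\le1+O(\Lambda)$. Take $\eta=1/\log n$.

If $\Lambda>\log n+6\log\log n$, then $\Lambda-3\log W\ge\log n+3\log\log n-O(1)$. For large $n$ this implies the event in Theorem 2. With Theorem 1, that gives the upper bound.

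If $\Lambda\le\log n-6\log\log n$, then $W=O(\log n)$, so (4) shows that $s=0$ outside an event of probability $o(1)$. By (3), $We^\Lambda/(n\pi_m)=O(\log^{-7/2}n)$, which is eventually below $\eta$. Theorem 3 gives the lower bound. □

**Corollary:** Under the hypotheses of Theorem 4:

(a) If $m-1\le(1-\varepsilon)m^*$, then $R^*\to1$. If $m-1\ge(1+\varepsilon)m^*$, then $R_{\rm MST}\to0$.

(b) If also $c\ge\varepsilon$ and $m=m^*+(z+o(1))\sqrt{c\log n/I}$, then $R^*$ and $R_{\rm MST}$ both tend to $\Phi(-z)$.

**Proof:** Put $M=I(m-1)/a$. Since $Ic$ is bounded, $\Lambda$ has mean $M+O(1)$ and variance $O(M)$. Chebyshev's inequality gives (a).

In (b), $W$ is a sum of $m$ independent copies of a variable with bounded third moment, and $(\log n/I-EW)/\sqrt{\operatorname{Var}W}\to-z$. The central limit theorem applies, and shifts of order $\log\log n$ are negligible. □

For comparison, fix $c$ and consider the natural test that asks whether $D$ contains an $r$-connected set of $m$ points. Our random set of size $(1-\varepsilon)m^*$ is undetectable, yet its cluster has about $(1-\varepsilon)\log n/I$ points. The background alone must therefore contain clusters this large. That test needs $m\ge(1-o(1))\log n/I$, which is $1/(1-c)$ times what the valley test needs.

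We next turn from detecting the planted set to locating it.

**Theorem 5:** Assume the hypotheses of Theorem 4, with $c\ge\varepsilon$ and $(1+\varepsilon)m^*\le m=O(\log n)$.

(a) For every $r$-connected $F=T$ of $m$ points, with probability $1-o(1)$ exactly one $r$-cluster is significant. It contains $T$ and has at most $(1+o(1))m/a$ points.

(b) Fix $\delta\in(0,1)$. For any rule that outputs at most $(1-\delta)m/a$ data points, there is such a $T$ for which the rule misses at least $q\delta m/(4a)$ planted points with probability $1-o(1)$.

**Proof:** In the exploration of Theorem 2 with $F=T$, the first $j$ balls bring the number of discovered points to at most $m+N(cj)$. So $|C|\le W$. Part (a) now follows from Theorems 1 and 2 and Chebyshev's inequality.

For (b), take a Poisson$(1)$ Galton–Watson tree $\mathcal K$, and mark each vertex with probability $q$. Let $T'$ consist of the marked vertices and their ancestors. We use the standard decomposition of a marked tree (compare [16]).

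The probability of no marks solves $u=(1-q)e^{u-1}$, whose only root in $[0,1]$ is $c$. Hence a vertex has Poisson$(a)$ children whose subtrees contain a mark, and independently Poisson$(c)$ children whose subtrees do not. A vertex of $T'$ with no child in $T'$ must itself be marked. So $T'$ is nonempty with probability $a$, and in that case it is a Galton–Watson tree with offspring law $\xi$. The remaining vertices grow from it by Poisson$(c)$ branching. Thus $P(|T'|=m)=\pi_m$, and given this event $(T',\mathcal K)$ has the genealogy of $(T,\mathcal G)$.

Place $\mathcal K$ in $\Omega$ by steps as before, add an independent background outside $\mathcal K^r$, and run the rule. Given $\mathcal K$, none of this depends on the marks. Consider the event that the rule omits at least $\delta m/(2a)$ vertices of $\mathcal K$, of which fewer than $q\delta m/(4a)$ are marked. By Chernoff's bound its probability is at most $e^{-q\delta m/(16a)}$. By (3), its probability is still $o(1)$ given $|T'|=m$.

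Under this conditioning, $|\mathcal K|\ge(1-\delta/2)m/a$ with probability $1-o(1)$. So the rule misses at least $q\delta m/(4a)$ points of $T'$ with probability $1-o(1)$. The experiment can be coupled to agree with $B+T$ unless $s>0$, and $P(s>0)\le\Delta EW^2=o(1)$. The conclusion holds on average over $T$, and hence for some $T$. □

The condition $c<1$ reflects a limit on every method.

**Theorem 6:** In a homogeneous space with load $c\ge1$, if $m^4(\Delta+1/n)\to0$, then $R^*\to1$.

**Proof:** Put $c'=1-1/m$. Add a uniform coordinate on a circle of length one, and allow a link only if the new coordinates are within $c'/(2c)$. The enlarged space is homogeneous with load $c'$, and its return probability is at most $\Delta$. Connected sets project to connected sets, so a lower bound in this space applies to the original one.

For load $c'$ we have $a=1/m$, $I\le1/m^2$, $q\ge1/(4m^2)$ and $EW=m^2$. Considering only the path gives $\pi_m\ge q/e$. For fixed $K$, Markov's inequality and (4) show that $W\le Km^2$ and $s=0$ with probability at least $1-1/K-o(1)$. On that event,
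$$\frac{We^\Lambda}{n\pi_m}\le\frac{4Ke^{K+1}m^4}{n}\to0.$$
Apply Theorem 3, then let $K\to\infty$ and $\eta\to0$. □

## 4 Applications

**Independent $k$-mers:** Identify the four bases with $\mathbb Z_4$. Let $\Omega=\mathbb Z_4^k$, with uniform $\mu$ and Hamming distance. This space is homogeneous. Suppose $r$ is an integer and $\beta=r/k\in[\varepsilon,3/4-\varepsilon]$.

A *mutation word* has independent letters, each nonzero with probability $\beta$ and then uniform among the three nonzero values. Its probability decreases with its weight, and $P(\mathrm{Bin}(k,\beta)=r)\ge1/(k+1)$. So the law of a step is at most $k+1$ times the law of a mutation word.

The sum of two mutation words has mutation rate $\beta'=2\beta-4\beta^2/3$, and $\beta+\varepsilon^2\le\beta'<3/4$. Among balls of radius $r$, its law gives most mass to the one centered at zero. Conditioning on all but two steps and applying Hoeffding's inequality gives
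$$\Delta\le(k+1)^2P(\mathrm{Bin}(k,\beta')\le r)\le(k+1)^2e^{-2\varepsilon^4k}.\tag{7}$$
If $c\le\sqrt n$, then $4^k\ge\sqrt n$, so eventually $\Delta\le n^{-\gamma}$ for some $\gamma=\gamma(\varepsilon)\in(0,1)$.

Theorems 4–6 therefore apply. For loads bounded below one, the valley test is optimal and needs $O(\log n)$ sites. For loads between $1$ and $\sqrt n$, every method needs polynomially many sites in the worst case.

The swept volumes can be computed exactly. For each word, store its distance to the selected set and the length of its swept label interval. This takes $O(k|D|4^k)$ operations, which is polynomial when $k=O(\log n)$.

As an illustration, the CRP data of [1] have $n=1512$ and $k=22$. Radius $8$ gives $c\approx0.22$ and $m^*\approx8$, while radius $9$ gives $c\approx1.06$. These figures only evaluate an asymptotic formula.

**Overlapping windows of a DNA sequence:** In [1] the data are all windows of the input, and overlapping windows are dependent. Let $X$ be a circular sequence of $n$ independent uniform letters, and let $X_p$ be the $k$-mer starting at $p$. Keep the assumption on $r/k$, and suppose $c=n\mu(\{0\}^r)\in[\varepsilon,1-\varepsilon]$. Then $k=\Theta(\log n)$.

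Call positions *separated* if they are pairwise at least $10k$ apart. An alternative specifies $r$-connected words $x_1,\dots,x_m$ and separated positions $p_1,\dots,p_m$. A uniformly random consensus word $U$ is drawn, and window $p_i$ is overwritten by $x_i+U$. Risk is defined as before, with the worst case taken over words and positions.

For $A\subseteq\Omega$, put
$$\theta(A)=\sum_{j=1}^{k-1}P(X_0\in A,\,X_j\in A).$$
A set $C$ of windows is *regular* if it is separated, $|C|\le\log^2n$ and $\theta(C^r)\le n^{-3/2}$. This plays the role of the filter against simple repeats in [1].

**Theorem 7:** In this model, if $2\le m\le(1-\varepsilon)m^*$, the minimax risk tends to $1$. If $(1+\varepsilon)m^*\le m=O(\log n)$, the following test has risk tending to $0$: declare a cluster present when some regular $r$-cluster $C$ satisfies (1) with $v=n\mu(C^r)$ and $\alpha=1/\log n$.

**Proof:** *Empty regions.* Suppose $n\mu(A)\le\log^2n$ and $\theta(A)\le n^{-3/2}$. If a set $J$ of positions omits at most $\log^4n$ of them, then
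$$P(X_p\notin A\text{ for all }p\in J)=(1+O(n^{-1/2}))\,e^{-n\mu(A)}.\tag{8}$$
Indeed, each window overlaps fewer than $2k$ others. Suen's inequality, in the form of [17], gives the upper bound $\exp(-|J|\mu(A)+n\theta(A)e^{4k\mu(A)})$. The Lovász local lemma [18] gives the lower bound $(1-x)^n$, with $x=\mu(A)(1+4k\mu(A))$.

*False alarms.* Separated windows are independent. Apply (8) to the windows that overlap none of $M$ given ones. The expected number of regular $r$-clusters of size $M$ that trigger the test is at most
$$(1+o(1))\frac{n^M}{M!}\sum4^{-kM}e^{-n\mu(C^r)},$$
where the sum is over qualifying tuples of words. Apart from the factor $1+o(1)$, this is the Mecke formula for the same count in the Poisson model. By Lemma 1 and Theorem 1, the total over $M$ is at most $(1+o(1))\alpha$.

*Comparison with the Poisson model.* For $|h|<k$, let $y_i$ be the word at $p_i+h$ after planting. Let $C_h$ be the union of the $r$-clusters containing these $m$ windows. We claim there is a coupling under which, with probability $1-O(n^{-1/3})$, the set $C_h$ is regular and has the same words as the corresponding union in the Poisson model with $F=y$.

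Condition on $y$. Let $z=(z_1,\dots,z_\ell)$ be further words, each connected to $y$ in the $r$-graph of $y+z$, and put $A=(y+z)^r$. In the Poisson model, the background points joining $y$, listed in random order, equal $z$ with probability
$$n^\ell4^{-k\ell}e^{-n\mu(A)}/\ell!.\tag{9}$$
There $m+\ell$ is dominated by $W$, and
$$P(W>j)\le P(\mathrm{Poisson}(cj)>j-m).\tag{10}$$
So at a cost of $O(1/n)$ we may restrict to $m+\ell\le\log^2n$.

In the sequence, choose positions for $z$ that are separated from each other and from all $p_i+h$. There are $(1-O(n^{-1/2}))n^\ell$ choices, and each carries $z$ with probability $4^{-k\ell}$. Call these positions and the $p_i+h$ *anchors*. Call any other window *near* if it starts less than $2k$ from an anchor. Let $\omega(y,z)$ be the conditional probability that some near window lies in $A$. By separation, it does not depend on the chosen positions.

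Windows starting at least $2k$ from all anchors have their background law. Those starting at least $3k$ away are also independent of the near windows. Apply (8) to both collections. When $\theta(A)\le n^{-3/2}$, the sequence model then gives $z$, at separated positions, a probability at least $1-O(n^{-1/2})-2\omega$ times (9).

It remains to average $\omega$ and $\theta(A)$ when $z$ is drawn from (9). Add one common uniform string $Q$ to the letters around every anchor, aligned at the anchors. This preserves their joint law, because $U$ and the flanking letters are uniform and (9) is translation invariant. It translates $A$ by the window $Q_0$, and translates a near window at offset $j$ by $Q_j$.

For $j\ne0$, the word $Q_j-Q_0$ is uniform, since its letters, read in a suitable direction, each involve a new letter of $Q$. Hence $\omega$ has mean at most $4k\log^4n/n$. Likewise $(X_0-Q_0,X_j-Q_0)$ is a uniform pair, so $\theta(A)$ has mean at most $k\log^4n/n^2$. Markov's inequality proves the claim.

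*Power.* Apply the claim with $h=0$, and use Theorem 2 as in the Corollary.

*Impossibility.* Plant the random set $T$ of Section 3, whose root is uniform, at uniformly chosen separated positions. Let $X'$ be the resulting sequence. Its likelihood ratio $L'$ is given by (5), with the sum restricted to separated windows and multiplied by a constant $1+o(1)$. A subtree either avoids all windows overlapping a planted site or lies in some $C_h$. So
$$L'(X')\le L'(X)+2\sum_{|h|<k}L(C_h).\tag{11}$$

By the claim, we may replace $C_h$ by its Poisson counterpart. This lies in a family tree of size $W$ grown from $y$. The differences along the edges of that tree are independent. Each is either a step, or $k-|h|$ letters of a step together with $|h|$ uniform letters. In both cases its law is at most $k+1$ times that of a mutation word plus an independent word. Thus the bound (7) applies to all pairs that are not parent and child.

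Except with polynomially small probability, the $r$-graph of $C_h$ is therefore contained in the family tree. The proof of (6) then gives $L(C_h)\le We^\Lambda/(n\pi_m)$. By (10) and Chernoff's bound, $\Lambda\le(1-\varepsilon/2)\log n$, again except with polynomially small probability. There are only $O(\log n)$ shifts, so the sum in (11) tends to zero in probability.

Let $g(u)=\min(u,2)$. With $L'=L'(X)$, we have $EL'=1$ and $E[L'g(L')]=Eg(L'(X'))$. Hence (11) gives
$$E\big[(L'-1)(g(L')-1)\big]=Eg(L'(X'))-Eg(L'(X))\le o(1).$$
The integrand is at least $\min((L'-1)^2,1)$. So $L'\to1$ in probability, and $E\min(L',1)\to1$. □

**Euclidean data:** Let $\Omega$ be the unit torus of dimension $d$, with uniform $\mu$ and fixed load $c\in(0,1)$. Let $d\to\infty$ arbitrarily slowly, with $d=o(\log n/\log\log n)$. We show that part (a) of the Corollary still holds. Only the lower bound needs an argument.

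Here $r=O(\sqrt d\,n^{-1/d})=o(\log^{-2}n)$, so walks of at most $\log^2n$ steps behave as in $\mathbb R^d$. Let $p_j$ be the probability that a sum of $j$ independent uniform vectors in the unit ball lies in that ball. The squared length of a sum of two tends to $2$ in probability, so $p_2\to0$.

Bobkov and Chistyakov [19] proved that the maximum density $M$ of a sum of independent vectors satisfies $M^{-2/d}\ge e^{-1}\sum M_i^{-2/d}$, where $M_i$ are the maximum densities of the summands. Hence $p_j\le(e/j)^{d/2}$, and $\sum_{j\ge2}jp_j\to0$.

Devroye and Janson [14] proved that a critical Galton–Watson tree of finite variance, conditioned to have $m$ vertices, has $O(mj)$ expected pairs at distance $j$. Each planted vertex has $c^i$ expected added descendants in generation $i$, so summing geometric series extends this bound to $\mathcal G$. For $m-1\le(1-\varepsilon)m^*$, it follows that $W=O(\log n)$ and $s=o(\log n)$ in probability. The binomial factor in Theorem 3 is then $n^{o(1)}$. Since $\Lambda\le(1-\varepsilon/2)\log n$ with probability $1-o(1)$, we get $R^*\to1$.

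## 5 Discussion

Swept volume is the measure of depth that gives a valley an exact null law. Under the hypotheses of Theorem 4, width and volume also suffice for optimal detection. No method with access to the full data has a smaller limiting worst-case error. This gives a statistical form to the claim of [1] that the MST keeps the essential information.

The optimality is a worst-case statement over all connected shapes. A method designed for a narrower model, such as a weight matrix, may do better on that model. We make no optimality claim in fixed dimension, and for loads of at least one we prove only a lower bound. For overlapping windows we obtain the threshold, with a test that uses $r$, but not the minimax error inside the critical window. Extending that result to Markov backgrounds estimated from the data is the natural next problem.

1. V. Olman, D. Xu, and Y. Xu. *Pac. Symp. Biocomput.*, 8:327–338, 2003.
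2. V. Olman, D. Xu, and Y. Xu. *J. Bioinform. Comput. Biol.*, 1:21–40, 2003.
3. J. A. Hartigan and S. Mohanty. *J. Classification*, 9:63–70, 1992.
4. L. Galluccio, O. J. J. Michel, P. Comon, E. Slezak, and A. O. Hero. arXiv:0909.4395, 2009.
5. M. Tepper, P. Musé, and A. Almansa. arXiv:1104.0651, 2011.
6. E. Arias-Castro, E. J. Candès, and A. Durand. *Ann. Statist.*, 39:278–304, 2011.
7. E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni. *Ann. Statist.*, 36:1726–1757, 2008.
8. E. Arias-Castro and G. R. Grimmett. *Bernoulli*, 19:676–719, 2013.
9. N. Verzelen and E. Arias-Castro. *Ann. Appl. Probab.*, 25:3465–3510, 2015.
10. L. Massoulié, L. Stephan, and D. Towsley. *Proc. COLT*, 2019. arXiv:1811.01800.
11. G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
12. J. W. Tukey. *Ann. Math. Statist.*, 18:529–539, 1947.
13. D. A. S. Fraser. *Ann. Math. Statist.*, 22:372–381, 1951.
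14. L. Devroye and S. Janson. *Random Struct. Alg.*, 38:381–395, 2011. arXiv:0812.3326.
15. S. Janson. *Random Struct. Alg.*, 1:221–229, 1990.
16. T. Duquesne and M. Winkel. *Probab. Theory Relat. Fields*, 139:313–371, 2007.
17. S. Janson. *Random Struct. Alg.*, 13:467–483, 1998.
18. N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.
19. S. G. Bobkov and G. P. Chistyakov. *J. Math. Sci.*, 199:100–106, 2014.
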